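# Randomized single-qubit measurements for multi-parameter metrology with thermal states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized measurements attain the quantum Fisher information matrix up to a constant factor on pure states, but not on general mixed states. We show that measuring every qubit in a random Pauli basis is near-optimal for Gibbs states of Hamiltonians with bounded locality, degree and coupling strength, at any fixed nonzero temperature. The constants do not depend on the number of qubits or parameters, and no decay of correlations is assumed. In local estimation, the measurement retains a constant fraction of the quantum Fisher information matrix. Our main results are global and hold at every sample size. There is a constant $C$ such that, for every prior, the outcomes from $CN$ copies carry at least the Holevo information of $N$ copies. If a collective measurement on $N$ copies locates the parameters in a region of volume $v$ with average failure probability $\varepsilon$, then the outcomes from $6CN$ copies do so with volume $2v$ and failure probability at most $36\varepsilon$. In contrast, no constant overhead suffices for finite-sample tests with nuisance parameters. All results concern the number of copies, not the cost of classical post-processing.

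## I. Introduction

The best measurements for different parameters of a quantum state are generally incompatible. For mixed states, the standard remedy is a collective measurement on many copies, tailored to the state and to the cost function [1]. Zhou and Chen [2] showed that a fixed randomized measurement can sometimes replace it. A $3$-design retains a constant fraction of the quantum Fisher information matrix (QFIM) of every pure state, and of approximately low-rank well-conditioned states. They asked which other mixed states allow such a guarantee, whether single-qubit measurements can provide it, and whether it extends to global estimation. Later work simplified the measurement for pure states, using shallow circuits [3] or few-qubit measurements [4]. Ref. [4] again lists mixed states and global estimation as open.

Thermal states are a natural test of these questions. They describe equilibrium thermometers, magnetometers and quantum simulators, and their quantum Fisher information has been studied in Refs. [5–7]. They have full rank, and their condition number is typically exponential in the number of qubits. Global designs can lose an exponential factor on them. For general ensembles of states, moreover, almost all of the information can be hidden from local measurements [8].

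The closest earlier results concern Hamiltonian learning [9–13]. In particular, Ji and Wang [13] proved that the log-partition function of a lattice Hamiltonian is strongly convex, uniformly in the volume, and deduced the optimal worst-case rate for learning all couplings in Euclidean norm. A worst-case rate does not determine whether a given sensor is being read out well. Near a phase transition, or with prior knowledge of the couplings, the quantum limit can lie far below that rate.

Here we compare random Pauli measurements with the quantum limit of each individual problem. We answer the three questions above for Gibbs states of bounded-degree local Hamiltonians at any fixed nonzero temperature (Table I). The outcome of the measurement on one copy is called a *snapshot*.

| Task | Quantum benchmark | Random Pauli measurements |
|---|---|---|
| Local estimation | QFIM $J$ | Constant fraction of $J$ (Theorem 1) |
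| Information gain, any prior | Holevo information of $N$ copies | At least as much from $CN$ snapshots (Theorem 2) |
| Region estimation, any prior | Volume $v$ and failure $\varepsilon$ from $N$ copies | Volume $2v$ and failure $36\varepsilon$ from $6CN$ snapshots (Theorem 3) |
| Testing with nuisance parameters | One copy | No constant number of snapshots suffices (Theorem 4) |

*Table I. Results for the thermal families of Definition 1. The constants depend only on locality, degree and temperature.*

## II. Informal overview

Consider a classical ferromagnet of $n$ spins in an unknown field. The magnetization is a sufficient statistic, and its thermal variance is the Fisher information. A snapshot reveals each spin with probability $1/3$. It therefore estimates the magnetization with an added variance of $2n$, however the spins are correlated. The thermal variance is at least of order $n$ at any fixed temperature, so the measurement costs only a constant factor. At a critical point the thermal variance is much larger, and the relative cost vanishes.

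For a noncommuting Hamiltonian there is no spin configuration on which to condition. Cluster expansions are also unavailable near a phase transition. We replace the conditioning argument by a trace inequality (Proposition 1). It bounds the exponential moments of a snapshot by a ratio of partition functions, up to a Gaussian factor whose width is independent of $n$.

Global estimation needs a further idea. A guarantee for each pair of states, followed by a union bound over $L$ candidates, costs a factor $\log L$. This can be of order $n$. We instead attach to each snapshot $x$ an auxiliary state $\omega_x$, used only in the analysis. These states average to the true state $\rho$, so any quantum protocol can be evaluated on them. For another thermal state $\rho'$, the snapshot's estimate of $\log\rho'-\log\rho$ is close to the expectation of that operator in $\omega_x$. A constant number of extra snapshots compensates for the discrepancy. The result is a single change-of-measure inequality (Proposition 2), from which Theorems 2 and 3 follow.

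## III. Preliminaries

### A. Thermal families and snapshots

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. For matrices, $\|\cdot\|_p$ is the Schatten norm.

**Definition 1 (Thermal family).** Let $P_1,\dots,P_m$ be distinct non-identity Pauli strings on $n$ qubits. Suppose each string acts on at most $k$ qubits, and each qubit is acted on by at most $g$ strings. The associated $(k,g,\beta)$-thermal family is

$$
\rho_\theta=e^{H_\theta-\Phi(\theta)},\qquad H_\theta=\sum_a\theta_aP_a,\qquad \Phi(\theta)=\log\operatorname{Tr}e^{H_\theta},
$$

with $\theta\in\Theta=[-\beta,\beta]^m$.

Thus $\rho_\theta$ is the Gibbs state, at inverse temperature $\beta$, of a Hamiltonian with couplings in $[-1,1]$. No lattice geometry is assumed. Models with fewer unknowns, such as thermometry, are subsets of $\Theta$.

The random Pauli measurement $M$ has elements $M_x=\bigotimes_j\frac13|x_j\rangle\langle x_j|$, where each $x_j$ is one of the six Pauli eigenstates. Write $p_\theta(x)=\operatorname{Tr}\rho_\theta M_x$, and let $\mathbb E_\theta$ be the corresponding expectation. For a function $f$ of the outcome, put $M^\dagger(f)=\sum_xf(x)M_x$.

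The shadow estimator [14] of $P_a$ is

$$
\hat P_a(x)=\prod_{j\in\operatorname{supp}P_a}3\langle x_j|P_{a,j}|x_j\rangle .
$$

It satisfies $M^\dagger(\hat P_a)=P_a$ and $|\hat P_a|\le3^k$. We collect these estimators in a vector $\hat P$. Finally, define the auxiliary states

$$
\omega_x=\frac{\rho_\theta^{1/2}M_x\rho_\theta^{1/2}}{p_\theta(x)},\qquad \mathbb E_\theta\,\omega_x=\rho_\theta. \tag{1}
$$

They are the outputs of the Petz recovery map [15] at the true parameter.

### B. Figures of merit

Let $I(M)$ be the classical Fisher information matrix of $p_\theta$, and let $J$ be the QFIM defined by symmetric logarithmic derivatives. The covariance of a locally unbiased estimator is at least $I(M)^{-1}\succeq J^{-1}$ [1]. Following Ref. [2], we call $M$ *near-optimal* if $I(M)\succeq cJ$ for a constant $c>0$.

For a prior $\pi$, let $\mathcal I_N(\pi)$ be the mutual information between $\theta$ and $N$ snapshots. The Holevo information of $N$ copies is

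$$
\chi_N(\pi)=\int D\big(\rho_\theta^{\otimes N}\big\|\bar\rho_N\big)\,\pi(d\theta),\qquad \bar\rho_N=\int\rho_\theta^{\otimes N}\,\pi(d\theta),
$$

where $D$ is the relative entropy. It bounds the mutual information of every collective measurement on $N$ copies.

### C. Previous results

The Hessian $K=\nabla^2\Phi$ is the Bogoliubov–Kubo–Mori information matrix, and $K\succeq J$ [15]. We need the following lower bound on it.

**Lemma 1 (Curvature).** There is $\alpha=\alpha(k,g,\beta)>0$ such that $K(\theta)\succeq\alpha\mathbb 1$ on $\Theta$ for every $(k,g,\beta)$-thermal family.

For finite-range interactions on a lattice of fixed dimension, this is Theorem 1.1 of Ji and Wang [13]. Their bound is $\alpha=e^{-O(1+\beta)}$, with an implicit constant that also depends on the range and dimension. Appendix B adapts their method to all bounded-degree graphs, without tracking the dependence on $\beta$.

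We also use monotonicity of $D$ under channels and three standard facts about a state $\sigma\succ0$ and a Hermitian $Y$:

1. Gibbs variational principle: $\log\operatorname{Tr}e^{\log\sigma+Y}=\max_\tau[\operatorname{Tr}\tau Y-D(\tau\|\sigma)]$, where $\tau$ ranges over states.
2. Golden–Thompson inequality: $\operatorname{Tr}e^{\log\sigma+Y}\le\operatorname{Tr}\sigma e^Y$.
3. Lieb's theorem [16]: $\sigma\mapsto\operatorname{Tr}e^{\log\sigma+Y}$ is concave.

Throughout the paper,

$$
B=3^k,\quad \Delta=kg,\quad \Gamma=8B^2\Delta+2\beta\Delta^2,\quad t=\frac{\alpha}{2\alpha+4\Gamma},\quad C=2+\Big\lceil\frac{4\Gamma}{\alpha t}\Big\rceil. \tag{2}
$$

None of these depends on $n$ or $m$. On lattices, Ref. [13] gives $C=e^{O(1+\beta)}$.

## IV. Local estimation

**Theorem 1.** At every point of every $(k,g,\beta)$-thermal family,

$$
I(M)\succeq\frac{\alpha}{\alpha+2\Gamma}\,J\qquad\text{and}\qquad I(M)\succeq J-2\Gamma\,\mathbb 1 .
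$$

The first inequality is near-optimality. It applies to all cost matrices at once and passes to every smooth submodel. The second says that the information lost in a unit direction stays bounded even when $J$ diverges.

We derive the theorem from a bound on exponential moments, which is also the basis of Sec. V. For $\delta\in\mathbb R^m$, write

$$
V=\sum_a\delta_aP_a,\qquad \hat V=\delta\cdot\hat P .
$$

**Proposition 1.** For all $\theta\in\Theta$ and $\delta\in\mathbb R^m$,

$$
\log\mathbb E_\theta\,e^{\hat V(x)}\le\Phi(\theta+\delta)-\Phi(\theta)+\Gamma\|\delta\|^2, \tag{3}
$$

$$
\log\mathbb E_\theta\,e^{\hat V(x)-\operatorname{Tr}\omega_xV}\le\Gamma\|\delta\|^2. \tag{4}
$$

Locality enters through two estimates, proved in Appendix A.

**Lemma 2.** If $\theta\in\Theta$ and $\max_a|\delta_a|\le1/(B\Delta)$, then

$$
M^\dagger(e^{\hat V})\preceq e^{8B^2\Delta\|\delta\|^2}\,e^V, \tag{5}
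$$

$$
\big\|\cosh(s\,\mathrm{ad}_V)H_\theta-H_\theta\big\|\le2\beta\Delta^2\|\delta\|^2\qquad(|s|\le\tfrac12), \tag{6}
$$

where $\mathrm{ad}_V=[V,\cdot\,]$.

The proof below uses Hölder's inequality in the manner of the Gaussian domination argument of Dyson, Lieb and Simon [17]. At second order in $\delta$, Eq. (8) is a form of Harris's inequality between the variance and the susceptibility [18].

*Proof of Proposition 1.* First assume $\max_a|\delta_a|\le1/(B\Delta)$. Put $H=H_\theta$, $\rho=\rho_\theta$ and $\gamma=2\beta\Delta^2\|\delta\|^2$.

Suppose a matrix factorizes as $U=U_1\cdots U_L$, where $U_j=\mathbb 1+A_j/L+O(L^{-2})$ and the $A_j$ are bounded. Here $L\to\infty$ with the system fixed, and the errors are uniform in $j$. Write $\operatorname{Re}A=(A+A^\dagger)/2$. Then $|U_j|^{pL}=\exp(p\operatorname{Re}A_j+O(1/L))$, and Hölder's inequality gives

$$
\|U\|_p^p\le\prod_j\|U_j\|_{pL}^p\le e^{O(1/L)}\max_j\operatorname{Tr}e^{p\operatorname{Re}A_j}. \tag{7}
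$$

Take $p=1$ and $U_j=e^{s_{j-1}V}e^{H/L}e^{-s_jV}$, with $s_j=\frac12-\frac jL$. The product telescopes to $U=e^{V/2}e^He^{V/2}$, and $\operatorname{Re}A_j=V+\cosh(s_j\mathrm{ad}_V)H$. By Eqs. (6) and (7),

$$
\operatorname{Tr}(e^He^V)\le e^\gamma\operatorname{Tr}e^{H+V}. \tag{8}
$$

Together with Eq. (5), this proves Eq. (3).

Next take $p=2$ and $U_j=e^{V/2}e^{H/(2L)}e^{-V/2}$. Now $2\operatorname{Re}A_j=\cosh(\frac12\mathrm{ad}_V)H$, so

$$
\operatorname{Tr}\big(\rho^{1/2}e^V\rho^{1/2}e^{-V}\big)=\big\|e^{V/2}\rho^{1/2}e^{-V/2}\big\|_2^2\le e^\gamma .
$$

Jensen's inequality gives $e^{-\operatorname{Tr}\omega_xV}\le\operatorname{Tr}\omega_xe^{-V}$. Hence, by Eqs. (1) and (5),

$$
\mathbb E_\theta\,e^{\hat V-\operatorname{Tr}\omega_xV}\le\operatorname{Tr}\big(\rho^{1/2}M^\dagger(e^{\hat V})\rho^{1/2}e^{-V}\big)\le e^{\Gamma\|\delta\|^2}.
$$

For general $\delta$, write $\delta=\delta'+\delta''$, where $\delta''$ contains the entries of modulus larger than $1/(B\Delta)$. Apply the above to $\delta'$. In either inequality, restoring $\delta''$ in the exponent and in $\Phi$ costs at most

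$$
(B+1)\sum_a|\delta''_a|\le(B+1)B\Delta\|\delta''\|^2\le\Gamma\|\delta''\|^2 .
$$

Since $\|\delta'\|^2+\|\delta''\|^2=\|\delta\|^2$, the proposition follows. ∎

*Proof of Theorem 1.* We have $\mathbb E_\theta\hat P=\nabla\Phi(\theta)$. Expanding Eq. (3) to second order therefore gives $\operatorname{Cov}(\hat P)\preceq K+2\Gamma\mathbb 1$. The estimator

$$
\hat\theta(x)=\theta^0+K(\theta^0)^{-1}\big(\hat P(x)-\nabla\Phi(\theta^0)\big)
$$

is locally unbiased at $\theta^0$, and its covariance there is at most $K^{-1}+2\Gamma K^{-2}$. The Cramér–Rao bound yields

$$
I(M)\succeq K^2(K+2\Gamma\mathbb 1)^{-1}.
$$

The right side dominates $K-2\Gamma\mathbb 1$. By Lemma 1 it also dominates $\frac{\alpha}{\alpha+2\Gamma}K$. Finally, $K\succeq J$. ∎

## V. Global estimation

We now drop the assumptions that $\theta$ is approximately known and that many copies are available.

**Theorem 2.** For every $(k,g,\beta)$-thermal family, every prior $\pi$ on $\Theta$ and every $N\ge1$,

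$$
\mathcal I_{CN}(\pi)\ge\chi_N(\pi).
$$

In the terminology of Körner and Marton [19], the channel from $\theta$ to $C$ snapshots is *more capable* than the channel $\theta\mapsto\rho_\theta$. Subadditivity gives $\mathcal I_N\ge\chi_N/C$. Taking a two-point prior and letting the weight of $\theta$ tend to zero gives a reverse data-processing inequality,

$$
D(p_\theta\|p_{\theta'})\ge C^{-1}D(\rho_\theta\|\rho_{\theta'}). \tag{9}
$$

The next theorem is an operational counterpart. Fix a $\sigma$-finite measure $\nu$ on $\Theta$, which defines volume, and a prior with density $\pi(\theta)$ with respect to $\nu$. A *region estimator* outputs a subset of $\Theta$, with membership jointly measurable in the outcome and the parameter. It fails if the subset misses $\theta$. Failure probabilities are averaged over the prior.

**Theorem 3.** Consider a $(k,g,\beta)$-thermal family. Suppose some collective measurement on $N$ copies always outputs a region of volume at most $v>0$ and fails with probability $\varepsilon$. Then a region estimator based on $6CN$ snapshots always outputs a region of volume at most $2v$ and fails with probability at most $36\varepsilon$.

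In particular, if $N$ copies identify a member of a finite ensemble in the family with error probability $\varepsilon$, then $6CN$ snapshots identify it with error probability at most $36\varepsilon$.

The overhead does not depend on the number of candidates. The measure $\nu$ may be Lebesgue measure on a submodel of any dimension. The estimator does not depend on the collective measurement with which it competes.

It suffices to prove both theorems for $N=1$. Indeed, $\rho_\theta^{\otimes N}$ belongs to a thermal family on $nN$ qubits with the same $k,g,\beta$. The Hessian of that family is block diagonal, so $\alpha$ is also unchanged.

### A. A change-of-measure inequality

The shadow estimate of $\log\rho_\theta$ is $\ell_\theta(x)=\theta\cdot\hat P(x)-\Phi(\theta)$. For a batch of $C$ snapshots, define a score and an auxiliary state by

$$
S_\theta=\frac{\ell_\theta(x_1)+\ell_\theta(x_2)}2+t\sum_{j=3}^C\ell_\theta(x_j),\qquad \Omega=\frac{\omega_{x_1}+\omega_{x_2}}2 .
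$$

The score can be computed from the data for every candidate parameter. The state $\Omega$ is built from the true parameter $\theta$, and $\mathbb E_\theta\Omega=\rho_\theta$.

**Proposition 2.** For all $\theta,\theta'\in\Theta$ and every Hermitian operator $Y$,

$$
\mathbb E_\theta\exp\big(S_{\theta'}-S_\theta+\operatorname{Tr}\Omega Y\big)\le\operatorname{Tr}\exp\big(\log\rho_{\theta'}+Y\big). \tag{10}
$$

No locality is required of $Y$. This is what allows a comparison with arbitrary quantum protocols.

*Proof.* Put $\delta=\theta'-\theta$, $\Lambda=\log\rho_{\theta'}-\log\rho_\theta$ and $\hat\Lambda=\ell_{\theta'}-\ell_\theta$.

We first record a dual form of data processing (see Ref. [20] for such dualities). For Hermitian $Z$, let $q(x)\propto p_\theta(x)e^{\operatorname{Tr}\omega_xZ}$ and $\tau=\sum_xq(x)\omega_x$. The channel $x\mapsto\omega_x$ maps $q$ to $\tau$ and $p_\theta$ to $\rho_\theta$. Hence

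$$
\begin{aligned}
\log\mathbb E_\theta e^{\operatorname{Tr}\omega_xZ}&=\operatorname{Tr}\tau Z-D(q\|p_\theta)\\
&\le\operatorname{Tr}\tau Z-D(\tau\|\rho_\theta)\le\log\operatorname{Tr}e^{\log\rho_\theta+Z}.
\end{aligned} \tag{11}
$$

The normalization constants cancel in $\hat\Lambda-\operatorname{Tr}\omega_x\Lambda=\hat V-\operatorname{Tr}\omega_xV$. Cauchy–Schwarz, Eq. (4), and Eq. (11) with $Z=\Lambda+Y$ then give

$$
\begin{aligned}
\Big(\mathbb E_\theta\,e^{(\hat\Lambda+\operatorname{Tr}\omega_xY)/2}\Big)^2
&\le\mathbb E_\theta\,e^{\hat\Lambda-\operatorname{Tr}\omega_x\Lambda}\;\mathbb E_\theta\,e^{\operatorname{Tr}\omega_x(\Lambda+Y)}\\
&\le e^{\Gamma\|\delta\|^2}\operatorname{Tr}e^{\log\rho_{\theta'}+Y}.
\end{aligned} \tag{12}
$$

This is the contribution of $x_1$ and $x_2$ to Eq. (10).

For each remaining snapshot, Eq. (3) and Lemma 1 give

$$
\begin{aligned}
\log\mathbb E_\theta e^{t\hat\Lambda}
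&\le\Phi(\theta+t\delta)-(1-t)\Phi(\theta)-t\Phi(\theta')+\Gamma t^2\|\delta\|^2\\
&\le-\Big(\frac{\alpha t(1-t)}2-\Gamma t^2\Big)\|\delta\|^2=-\frac{\alpha t}4\|\delta\|^2 .
\end{aligned}
$$

The snapshots are independent, and $(C-2)\alpha t/4\ge\Gamma$. The remaining snapshots therefore cancel the prefactor in Eq. (12). ∎

### B. Holevo information

We bound the mutual information by substituting a tempered posterior for the true one, as in classical Bayesian theory [21].

*Proof of Theorem 2.* Let $\mathcal Z=\int e^{S_{\theta'}}\pi(d\theta')$. The relative entropy from the true posterior to the distribution $e^{S_\theta}\pi(d\theta)/\mathcal Z$ is nonnegative. Averaging this over the data gives

$$
\mathcal I_C(\pi)\ge\int\mathbb E_\theta[S_\theta-\log\mathcal Z]\,\pi(d\theta).
$$

Fix $\theta$, and put $\bar\rho=\bar\rho_1$ and $Y=\log\rho_\theta-\log\bar\rho$. Then $\mathbb E_\theta\operatorname{Tr}\Omega Y=D(\rho_\theta\|\bar\rho)$. Jensen's inequality, Proposition 2 and Lieb's theorem give, in that order,

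$$
\begin{aligned}
\mathbb E_\theta[\log\mathcal Z-S_\theta]+D(\rho_\theta\|\bar\rho)
&\le\log\int\mathbb E_\theta\,e^{S_{\theta'}-S_\theta+\operatorname{Tr}\Omega Y}\pi(d\theta')\\
&\le\log\int\operatorname{Tr}e^{\log\rho_{\theta'}+Y}\pi(d\theta')\\
&\le\log\operatorname{Tr}e^{\log\bar\rho+Y}=0 .
\end{aligned}
$$

Averaging over $\theta$ completes the proof. ∎

### C. Region estimation

*Proof of Theorem 3.* Split the snapshots into six batches. In this proof, $S_\theta$ is the sum of the six scores and $\Omega$ is the mean of the six auxiliary states.

**The estimator.** Put $w(\theta)=\pi(\theta)e^{S_\theta}$ and output

$$
\mathcal R=\big\{\theta:\ \nu\{\theta':w(\theta')\ge w(\theta)\}<2v\big\}.
$$

This is a union of nested superlevel sets of $w$, each of volume less than $2v$. Hence $\nu(\mathcal R)\le2v$. For counting measure and $v=1$, the region contains at most one point, which gives the statement on identification.

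**Transferring a quantum test.** Let $0\preceq O\preceq\mathbb 1$ and $b=\operatorname{Tr}\rho_{\theta'}O$. We claim that

$$
\mathbb E_\theta\Big[e^{S_{\theta'}-S_\theta}\,\mathbf 1\{\operatorname{Tr}\Omega O\ge\tfrac16\}\Big]\le15\,b. \tag{13}
$$

For $\lambda\ge0$, the indicator is at most $e^{6\lambda\operatorname{Tr}\Omega O-\lambda}$. Apply Proposition 2 to each batch with $Y=\lambda O$. Golden–Thompson and $e^{\lambda O}\preceq\mathbb 1+e^\lambda O$ bound the left side by $e^{-\lambda}(1+e^\lambda b)^6$.

If $0<b\le1/5$, choose $e^\lambda=1/(5b)$ and use $5(6/5)^6<15$. If $b=0$, let $\lambda\to\infty$. If $b>1/5$, Proposition 2 with $Y=0$ bounds the left side by $1$. This proves Eq. (13).

**The tests.** Let $\mathcal R_Q$ be the region produced by the collective measurement. Let $O_\theta$ be the POVM element of the event $\theta\in\mathcal R_Q$. Let $O_{\theta\theta'}$ be that of the event that $\theta\in\mathcal R_Q$ and $\theta'\notin\mathcal R_Q$. Then

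$$
O_{\theta\theta'}\succeq O_\theta-O_{\theta'},\qquad\int O_{\theta'}\,\nu(d\theta')\preceq v\mathbb 1 .
$$

Put $b_{\theta\theta'}=\operatorname{Tr}\rho_{\theta'}O_{\theta\theta'}$. Integrating first over $\theta$ gives

$$
\iint\pi(\theta')\,b_{\theta\theta'}\,\nu(d\theta)\,\nu(d\theta')\le v\varepsilon. \tag{14}
$$

**The failure probability.** Fix a true parameter with $\pi(\theta)>0$. Since $\mathbb E_\theta\Omega=\rho_\theta$, Markov's inequality gives

$$
\Pr\nolimits_\theta[\operatorname{Tr}\Omega O_\theta<\tfrac56]\le6(1-\operatorname{Tr}\rho_\theta O_\theta).
$$

The prior average of the right side is $6\varepsilon$.

Suppose instead that $\operatorname{Tr}\Omega O_\theta\ge5/6$ and $\theta\notin\mathcal R$. The set of $\theta'$ with $\operatorname{Tr}\Omega O_{\theta'}>2/3$ has volume at most $3v/2$. Every other $\theta'$ satisfies $\operatorname{Tr}\Omega O_{\theta\theta'}\ge1/6$. Therefore the set

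$$
\mathcal B=\{\theta':\ w(\theta')\ge w(\theta),\ \operatorname{Tr}\Omega O_{\theta\theta'}\ge\tfrac16\}
$$

has volume at least $v/2$.

By Eq. (13), each fixed $\theta'$ lies in $\mathcal B$ with probability at most $15\,b_{\theta\theta'}\pi(\theta')/\pi(\theta)$. By Eq. (14), the prior average of $\mathbb E_\theta\,\nu(\mathcal B)$ is at most $15v\varepsilon$. Thus $\nu(\mathcal B)\ge v/2$ has average probability at most $30\varepsilon$. The two contributions sum to $36\varepsilon$. ∎

For large $N$, Theorem 3 also controls the estimation of any function of the parameters.

**Corollary 1.** Fix a thermal family, a closed set $\Theta_0\subseteq\Theta$ and a map $f$ from $\Theta_0$ to a metric space. Suppose collective measurements on $N$ copies estimate $f(\theta)$ within distance $\eta$, with failure probability at most $e^{-NE+o(N)}$ uniformly on $\Theta_0$. Then maximum likelihood on $N$ snapshots estimates it within $2\eta$, with failure probability at most $e^{-NE/(12C)+o(N)}$ uniformly on $\Theta_0$.

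*Proof.* Suppose $f(\theta)$ and $f(\theta')$ are more than $2\eta$ apart, and put $F=\sum_x\sqrt{p_\theta(x)p_{\theta'}(x)}$. The collective estimator distinguishes the two states. By Theorem 3, $6CN$ snapshots do so with error at most $36e^{-NE+o(N)}$ under equal priors. Every test on these snapshots has error at least $F^{12CN}/4$. Hence $F\le e^{-E/(12C)}$.

Choose the maximum-likelihood estimate in $\Theta_0$ as a function of the empirical distribution. An empirical distribution that leads to $\theta'$ is at least as likely under $\theta'$ as under $\theta$. Its probability under $\theta$ is therefore at most $F^N$. There are at most $(N+1)^{6^n}$ empirical distributions. ∎

### D. Unknown graphs and noisy readout

Proposition 2 involves only two states at a time, and $\ell_\theta$ depends only on the state $\rho_\theta$. Two states from different $(k,g,\beta)$-families lie in a common $(k,2g,\beta)$-family. Theorems 2 and 3 therefore also hold when the interaction graph is unknown, with $C$ evaluated at degree $2g$.

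The proofs use only that $M$ is a product of single-qubit measurements with bounded unbiased Pauli estimators. If those estimators are bounded by $B_0\ge3$, Theorems 1–3 hold with $B=B_0^k$. This covers independent readout flips of any known probability below $1/2$.

## VI. Examples and limitations

### A. Critical sensors

Suppose $\theta$ depends on a fixed number of physical parameters, such as temperature and uniform fields, through a Jacobian $A$ with bounded entries. Then $\|A^TA\|=O(n)$, and Theorem 1 gives

$$
A^TI(M)A\succeq A^TJA-O(n)\,\mathbb 1 .
$$

If the smallest eigenvalue of the submodel's QFIM grows faster than $n$, random Pauli measurements attain a fraction $1-o(1)$ of that matrix. Thus parameters whose sensitivity is superextensive at a thermal transition are asymptotically compatible, and a state-independent readout saturates their quantum Cramér–Rao bound.

### B. Global designs and low temperature

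At $\theta=0$ we have $J=\mathbb 1$. A measurement given by a global $2$-design has Fisher information matrix $\mathbb 1/(2^n+1)$, by the calculation in Ref. [2]. Hence Theorem 1 fails for global designs.

The constants cannot be independent of temperature. Following the qubit example of Ref. [2], take $\rho_r\propto e^{r(X+Y+Z)/\sqrt3}$. Then

$$
J=\operatorname{sech}^2r,\qquad I(M)=\frac{\operatorname{sech}^4r}{3-\tanh^2r}.
$$

At $r=\sqrt3\beta$, the ratio $I(M)/J$ is at most $2e^{-2\sqrt3\beta}$. Expanding Eq. (9) to second order gives $C\,I(M)\succeq J$. The overhead $e^{O(1+\beta)}$ in Theorems 1 and 2 on lattices is therefore optimal up to the constant in the exponent.

### C. Nuisance parameters

Theorems 2 and 3 concern the whole parameter vector. One might hope for a constant overhead when only one bit of it is wanted and the rest is a nuisance. At finite sample size this is false.

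**Theorem 4.** For every $\beta>0$ and every integer $r\ge1$, there are a one-dimensional $(2,4,\beta)$-thermal family and priors $\pi_+,\pi_-$ with the following property. Choose a sign uniformly and draw $\theta$ once from the corresponding prior. A measurement on one copy of $\rho_\theta$ finds the sign with error at most $0.01$, but every rule based on $r$ snapshots has error at least $0.49$.

*Proof.* Let $l\ge3$ be odd and $d=2^l$. On a block of $l$ qubits, take

$$
H=\frac12\sum_{j<l}(X_jX_{j+1}+Y_jY_{j+1}).
$$

The Jordan–Wigner transformation turns this into a free-fermion Hamiltonian whose hopping matrix $h$ is the adjacency matrix of a path. Its single-particle energies are $\epsilon_q=\zeta^q+\zeta^{-q}$ for $1\le q\le l$, where $\zeta=e^{i\pi/(l+1)}$. The reflection $R$ of the path acts on mode $q$ as $(-1)^{q+1}$.

Let $A$ be the quadratic operator with hopping matrix $-Rh$. Its single-particle energies are $(-1)^q\epsilon_q$. It couples sites $j$ and $j'$ exactly when $j+j'\in\{l,l+2\}$. Its Pauli expansion therefore has four strings of each weight $2,4,\dots,l-1$, with coefficients $\pm\frac12$. For a uniformly random outcome $x$, this gives

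$$
\mathbb E\langle x|A|x\rangle=0,\qquad \mathbb E\langle x|A|x\rangle^2\le\sum_{j\ge1}3^{-2j}=\frac18,\qquad u:=\frac{\operatorname{Tr}A^2}{d}=\frac{l-1}2. \tag{15}
$$

Let $H^{(r)}$ and $A^{(r)}$ be the sums of $H$ and $A$ over $r$ copies. Since $l$ is odd, $\zeta\mapsto-\zeta=\zeta^{l+2}$ defines an automorphism of the field $\mathbb Q(\zeta)$. It sends $\epsilon_q$ to $(-1)^q\epsilon_q$. It therefore sends each eigenvalue of $H^{(r)}$ to the corresponding eigenvalue of $A^{(r)}$. Thus $A^{(r)}$ is a function of $H^{(r)}$.

Put $\sigma_s=e^{sH}/\operatorname{Tr}e^{sH}$. Choose $0<s_0\le\beta$ so that $\sigma_s\preceq2\cdot\mathbb 1/d$ on $[0,s_0]$. Distinct exponentials are linearly independent, so the operators $\sigma_s^{\otimes r}$ with $s\in[0,s_0]$ span all real functions of $H^{(r)}$. Hence there is a finitely supported real function $c(s)$ with

$$
\sum_sc(s)\,\sigma_s^{\otimes r}=A^{(r)}/d^r .
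$$

Taking full and partial traces gives $\sum_sc(s)=0$ and $\sum_sc(s)\sigma_s=A/d$.

Choose a finitely supported distribution $\mu$ on $[0,s_0]$ that is positive on the support of $c$ and has $\mu(0)\ge1/2$. Put $\eta^2=200/(Lu)$, with the integer $L$ so large that $\mu\pm\eta c$ are probability distributions. The system consists of $L$ blocks. Under $\pi_\pm$, each block draws its value of $s$ independently from $\mu\pm\eta c$.

Given one copy, measure $A$ on each block. The outcomes are independent, with means $a_0\pm\eta u$ for a common $a_0$, and with variances at most $2u$. Compare their average with $a_0$. By Chebyshev's inequality, the error is at most $2/(L\eta^2u)=0.01$.

Now consider $r$ snapshots of one block. Their densities relative to the uniform distribution are

$$
p_\pm=p_0\pm\eta\sum_{j=1}^r\langle x_j|A|x_j\rangle,\qquad p_0\ge\tfrac12 .
$$

By Eq. (15),

$$
\mathbb E(\sqrt{p_+}-\sqrt{p_-})^2\le\mathbb E\frac{(p_+-p_-)^2}{2p_0}\le\frac{\eta^2r}2 .
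$$

Squared Hellinger distance is subadditive over blocks and bounds the square of the total variation distance. The latter distance is thus at most $\sqrt{100r/u}$. Taking $l$ large makes it at most $0.02$. ∎

## VII. Conclusions and outlook

For Gibbs states of bounded-degree local Hamiltonians at fixed nonzero temperature, collective and adaptive measurements save at most a constant factor in copies over random Pauli measurements. We proved this for the QFIM, for the Holevo information and, with constant losses in volume and failure probability, for region estimation. The comparison holds in ordered phases and at critical points.

Three questions remain. First, Theorem 4 shows that the overhead for finite-sample problems with nuisance parameters is unbounded, but it does not determine the growth with $n$. Second, our estimators require the log-partition function, which can be hard to compute. Third, our constants diverge at zero temperature. It would be useful to know whether a spectral gap can take the place of thermal fluctuations for ground-state sensors.

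## Appendix A: Proof of Lemma 2

Write $b\sim a$ if the supports of $P_a$ and $P_b$ intersect. Each $a$ has at most $\Delta$ such neighbours, including itself. Put $\kappa_a=\sum_{b\sim a}|\delta_b|$. The hypothesis gives $B\kappa_a\le1$. The adjacency matrix of $\sim$ has norm at most $\Delta$, so

$$
\sum_a|\delta_a|\kappa_a\le\Delta\|\delta\|^2,\qquad\sum_a\kappa_a^2\le\Delta^2\|\delta\|^2. \tag{A1}
$$

*Proof of Eq. (5).* For $0\le s\le1$, define

$$
G=M^\dagger(e^{s\hat V}),\qquad \hat V_a=\sum_{b\not\sim a}\delta_b\hat P_b,\qquad G_a=M^\dagger(e^{s\hat V_a}),\qquad r_a=e^{s\hat V}-e^{s\hat V_a}.
$$

Since $M$ is a product measurement, $G_a$ acts trivially on the support of $P_a$, and $M^\dagger(\hat P_ae^{s\hat V_a})=P_aG_a$. It follows that

$$
\frac{dG}{ds}-\frac12\{V,G\}=\sum_a\delta_a\Big(M^\dagger(\hat P_ar_a)-\frac12\{P_a,M^\dagger(r_a)\}\Big). \tag{A2}
$$

From $|\hat V-\hat V_a|\le B\kappa_a\le1$ we get $|r_a|\le2B\kappa_ae^{s\hat V_a}$ and $G_a\preceq eG$. For any vector $\phi$,

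$$
|\langle\phi|M^\dagger(\hat P_ar_a)|\phi\rangle|\le2B^2\kappa_a\langle\phi|G_a|\phi\rangle .
$$

Cauchy–Schwarz over the outcomes and $P_aG_aP_a=G_a$ also give

$$
|\langle\phi|P_aM^\dagger(r_a)|\phi\rangle|\le2B\kappa_a\sqrt{\langle\phi|P_aG_aP_a|\phi\rangle\langle\phi|G_a|\phi\rangle}=2B\kappa_a\langle\phi|G_a|\phi\rangle .
$$

Since $B\ge3$, we have $2e(B^2+B)\le8B^2$. By Eq. (A1), the operator in Eq. (A2) is at most $\gamma'G$, where $\gamma'=8B^2\Delta\|\delta\|^2$. Therefore $e^{-\gamma's}e^{-sV/2}Ge^{-sV/2}$ has a negative semidefinite derivative. It equals $\mathbb 1$ at $s=0$, and evaluating it at $s=1$ proves Eq. (5). ∎

*Proof of Eq. (6).* Expand $\mathrm{ad}_V^r(P_a)$ into nested commutators $[P_{b_r},\dots[P_{b_1},P_a]\dots]$. Each has norm at most $2^r$. It vanishes unless every $b_j$ neighbours one of $a,b_1,\dots,b_{j-1}$.

Summing $|\delta_{b_j}|$ over an index with $j\ge3$ thus contributes at most $j/B$. By Eq. (A1), the sum over $a,b_1,b_2$ contributes at most

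$$
\sum_a\sum_{b\sim a}|\delta_b|(\kappa_a+\kappa_b)\le2\Delta^2\|\delta\|^2 .
$$

Hence, for $r\ge2$,

$$
\|\mathrm{ad}_V^r(H_\theta)\|\le4\beta\Delta^2\|\delta\|^2\,r!\,(2/B)^{r-2}. \tag{A3}
$$

Multiply by $|s|^r/r!$ and sum over even $r\ge2$. For $|s|\le1/2$, the result is at most $\beta\Delta^2\|\delta\|^2/(1-B^{-2})\le2\beta\Delta^2\|\delta\|^2$. ∎

## Appendix B: Proof of Lemma 1

We follow the gradient interpolation method of Ji and Wang [13]. We use Gaussian time filters, as in Ref. [11], because their spatial tails are summable on any bounded-degree graph. In this appendix, implicit constants depend only on $k,g,\beta$.

Put $\rho=\rho_\theta$, $H=H_\theta$ and $X(s)=e^{iHs}Xe^{-iHs}$. Define $\langle X,Y\rangle_\rho=\operatorname{Tr}\rho X^\dagger Y$, with norm $\|X\|_\rho=\|X\rho^{1/2}\|_2\le\|X\|$.

Join two qubits when some $P_a$ acts on both, and let $d(X,Y)$ be the graph distance between supports. For each fixed $\lambda>0$, the Lieb–Robinson bound [22] provides a constant $v_\lambda$ such that

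$$
\|[X(s),Y]\|\lesssim e^{v_\lambda|s|-\lambda d(X,Y)}
$$

for Pauli strings of weight at most $k$. Balls grow at most exponentially. We can therefore fix $\lambda$ so that $e^{-\lambda d/3}$ has uniformly bounded sums over qubits and over the strings $P_a$.

Let $f$ be the centred Gaussian density of width $\tau\le1$, and put $X_\tau=\int f(s)X(s)\,ds$. For a Pauli string of weight at most $\Delta$, we have $\|X_\tau-X\|\lesssim\tau$. Shifting the contour gives, for real $y$,

$$
\rho^yX_\tau\rho^{-y}=\int f(s+iy)X(s)\,ds,\qquad|f(s+iy)|=e^{y^2/(2\tau^2)}f(s). \tag{B1}
$$

**Step 1: local marginals are bounded below.** Let $\Pi$ be a rank-one projector on a set of at most $\Delta$ qubits. The average of $\|\Pi X\|_\rho^2$ over Pauli strings $X$ on that set is at least $2^{-\Delta}$. Eq. (B1) with $y=-1/2$ gives

$$
\|\Pi X\|_\rho\le O(\tau)+e^{1/(8\tau^2)}\|\Pi\|_\rho .
$$

A small constant $\tau$ yields $\operatorname{Tr}\rho\Pi\gtrsim1$. So the marginal on that set has smallest eigenvalue $\gtrsim1$.

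Let $A$ range over the $3n$ single-qubit Paulis. The commutator $[A,V]$ acts on at most $\Delta$ qubits. It has a Pauli coefficient of modulus $2|\delta_a|$ for each $P_a$ that anticommutes with $A$. Every $P_a$ anticommutes with some $A$, so

$$
\sum_A\|[A,V]\|_\rho^2\gtrsim\|\delta\|^2 .
$$

**Step 2: filtered gradients.** Uniformly in $\tau\le1$,

$$
\|[A_\tau-A,P_a]\|\lesssim\min\big(\tau,e^{-\lambda d(A,P_a)}\big)\le\sqrt\tau\,e^{-\lambda d(A,P_a)/2}.
$$

The Schur test gives $\sum_A\|[A_\tau-A,V]\|^2\lesssim\tau\|\delta\|^2$. Fix $\tau$ to be a sufficiently small constant, and put $\nabla_A=[A_\tau,\cdot\,]$. Then

$$
\mathcal E:=\sum_A\|\nabla_AV\|_\rho^2\gtrsim\|\delta\|^2 .
$$

**Step 3: the variance.** The adjoint of $\nabla_A$ for $\langle\cdot,\cdot\rangle_\rho$ is $\nabla_A^*Z=A_\tau Z-Z\rho A_\tau\rho^{-1}$. Put $W=\sum_A\nabla_A^*\nabla_AV$. Since $\nabla_A\mathbb 1=0$, Cauchy–Schwarz gives $\mathcal E^2\le\|W\|_\rho^2\operatorname{Var}_\rho(V)$. Moving one adjoint across the inner product gives

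$$
\|W\|_\rho^2\le\sum_{a,b}|\delta_a||\delta_b|\sum_{A,A'}\|\nabla_{A'}\nabla_A^*\nabla_AP_a\|\,\|\nabla_{A'}P_b\|. \tag{B2}
$$

Put $d_1=d(A,P_a)$ and $d_2=d(A',P_a)$. The first norm is $\lesssim e^{-\lambda d_1}$, because of the innermost commutator. The Leibniz rule, Eq. (B1) and the Lieb–Robinson bound show that it is also

$$
\lesssim e^{-\lambda d_2}+e^{-\lambda d(A,A')}\lesssim e^{-\lambda(d_2-d_1)} .
$$

Combining the two bounds gives $\lesssim e^{-\lambda(d_1+d_2)/3}$. The second norm is $\lesssim e^{-\lambda d(A',P_b)}$. The kernel in Eq. (B2) therefore has bounded row and column sums, and $\|W\|_\rho^2\lesssim\|\delta\|^2$. We conclude that $\operatorname{Var}_\rho(V)\gtrsim\|\delta\|^2$.

**Step 4: the Hessian.** The Falk–Bruch inequality [23], in the form of Lemma 2.5 of Ref. [13], implies

$$
\delta^TK\delta\ge\frac{\operatorname{Var}_\rho(V)^2}{\operatorname{Var}_\rho(V)+\frac14\|[V,[V,H]]\|}.
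$$

The case $r=2$ of Eq. (A3) holds for all $\delta$ by homogeneity and gives $\|[V,[V,H]]\|\le8\beta\Delta^2\|\delta\|^2$. Together with Step 3, this proves $\delta^TK\delta\gtrsim\|\delta\|^2$. ∎
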